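# AN INFINITE-DIMENSIONAL PRE-HILBERT SPACE IN WHICH EVERY CHEBYSHEV SET IS CONVEX

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A nonvoid subset $M$ of a normed space is called a *Chebyshev set* if every point $x$ of the space has exactly one nearest point $\pi(x)$ in $M$. Such a set is a *sun* if $\pi(x+s(x-\pi(x)))=\pi(x)$ for all $x$ and all $s\geqslant 0$. A nonvoid bounded set is *uniquely remotal* if every point of the space has exactly one farthest point in it. Two classical problems ask in which spaces Chebyshev sets must be convex and in which spaces uniquely remotal sets must be singletons (see V. Klee [11] and the survey [3]).

Ş. Cobzaş and I. Muntean [5] extended the duality relations of best approximation to $p$-convex sets. In a pre-Hilbert space, complete or not, they characterized the nearest points $y$ of $x$ in a $p$-convex set $M$ by the inequality

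$$(x-y\mid y'-y)\leqslant 0\quad\text{for all } y'\in M. \tag{1}$$

They also studied caverns, which were introduced as candidates for nonconvex Chebyshev sets (see [2]). For Chebyshev sets, asking whether (1) always holds is the same as asking whether they are convex. The following answers are known.

THEOREM 1.1. a) (L. Bunt, T. Motzkin; see [3]) *In a finite-dimensional Euclidean space every Chebyshev set is convex.*

b) (G. G. Johnson [9], M. Jiang [8]) *The subspace $c_{00}$ of finitely supported sequences in $\ell^2$ contains a nonconvex Chebyshev set.*

c) (I. Bardamov and Yu. Skvortsov [4]) *Every infinite-dimensional Hilbert space contains a nonconvex Chebyshev set.*

These results suggest that, among pre-Hilbert spaces, the convexity of Chebyshev sets characterizes finite dimension. We prove that it does not. *There is a hyperplane $E$ of $\ell^2$, containing $c_{00}$, such that in the pre-Hilbert space $E$:*

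(i) *every Chebyshev set is convex;*

(ii) *every uniquely remotal set is a singleton;*

(iii) *if the nearest points in an arbitrary set, or the farthest points in a bounded set, exist and are unique throughout an open set, then they depend continuously on the point there.*

We know of no earlier infinite-dimensional pre-Hilbert space with any of these properties. Property (iii) is local. It fails in $\ell^2$, by Theorem 1.1, c), because a Chebyshev set with continuous projection in a Hilbert space is convex [2].

The proof works in every infinite-dimensional separable Banach space $X$ whose norm is *locally uniformly convex*, i.e., $\|u\|=\|u_k\|=1$ and $\|u+u_k\|\to2$ imply $u_k\to u$. It gives a dense hyperplane satisfying (ii) and (iii), and also (i) when the norm is smooth. This covers $\ell^q$ and $L^q[0,1]$ for $1<q<\infty$. The hyperplane is incomplete, and its construction uses the axiom of choice but no further set-theoretic hypothesis.

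In Section 2 we construct $E$ as the kernel of a discontinuous linear functional. Section 3 collects some geometric lemmas. Section 4 contains the main theorem, which yields (iii). In Section 5 we derive (i) and (ii) and, in the Hilbert case, describe all Chebyshev subsets of $E$.

A subset of a Polish space is *analytic* if it is void or a continuous image of a Polish space. Borel sets and their projections are analytic, and a Polish space has at most $\mathfrak c=2^{\aleph_0}$ analytic subsets [10]. Two more known results will be used.

THEOREM 1.2 (J. Mycielski; [10], Theorem 19.1). *Let $Z$ be a nonvoid Polish space without isolated points and let $D_n$ be a dense open subset of $Z^n$ for each $n\geqslant1$. Then there is a set $C\subset Z$ of cardinality $\mathfrak c$ such that $(z_1,\dots,z_n)\in D_n$ whenever $z_1,\dots,z_n$ are distinct points of $C$.*

THEOREM 1.3 (L. E. J. Brouwer). *There is no continuous injection of a nonvoid open subset of $\mathbb R^{n+1}$ into $\mathbb R^n$.*

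Throughout, scalars are real and $X$ is an infinite-dimensional separable Banach space.

**2. Bernstein functionals.** A subspace of $X$ is *countable-dimensional* if it is the linear span of an at most countable set. Such a subspace $F$ is the union of an increasing sequence of finite-dimensional subspaces, which we denote by $F_n$. In particular, $F$ is $\sigma$-compact and meagre.

Call a set $R\subset X^k$ *thin* if there is a countable-dimensional subspace $F$ such that $x_1,\dots,x_k$ are linearly dependent modulo $F$ for every $(x_1,\dots,x_k)\in R$. For $k=1$ this means that $R\subset F$. A countable union of thin sets is thin.

LEMMA 2.1. *Let $R\subset X^k$ be analytic and not thin, and let $L$ be a subspace of $X$ of algebraic dimension less than $\mathfrak c$. Then $R$ contains a tuple which is linearly independent modulo $L$.*

*Proof.* Write $R=g(Z_0)$, with $Z_0$ Polish and $g$ continuous. Let $W$ be the union of all open subsets of $Z_0$ having thin image. By the Lindelöf property, $g(W)$ is thin. Hence $Z=Z_0\setminus W$ is a nonvoid Polish space, and no nonvoid relatively open subset of $Z$ has thin image. In particular, $Z$ has no isolated points.

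Let $D_n$ consist of those $(z_1,\dots,z_n)\in Z^n$ for which the $nk$ components of $g(z_1),\dots,g(z_n)$ are linearly independent. This set is open. It is also dense: we can choose $z_1,\dots,z_n$ successively in prescribed nonvoid open sets, each $g(z_i)$ being independent modulo the span of the preceding tuples.

Take $C$ as in Theorem 1.2. The subspaces spanned by the tuples $g(z)$, $z\in C$, are $k$-dimensional and their sum is direct. If each of them contained a nonzero vector of $L$, then $\dim L\geqslant\mathfrak c$. So one of them meets $L$ only in $0$. ∎

We say that a linear functional $\varphi:X\to\mathbb R$ is a *Bernstein functional* if, for every $k$ and every analytic set $R\subset X^k$ which is not thin,

$$\{(\varphi(x_1),\dots,\varphi(x_k)):(x_1,\dots,x_k)\in R\}=\mathbb R^k. \tag{2}$$

THEOREM 2.2. *For every countable-dimensional subspace $L_0$ of $X$ there is a Bernstein functional vanishing on $L_0$. The kernel of every Bernstein functional is a dense hyperplane.*

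*Proof.* List as $(k_\alpha,R_\alpha,a_\alpha)$, $\alpha<\mathfrak c$, all triples in which $R_\alpha\subset X^{k_\alpha}$ is analytic and not thin and $a_\alpha\in\mathbb R^{k_\alpha}$. Put $\varphi=0$ on $L_0$. At stage $\alpha$, the functional has been defined on the span $L_\alpha$ of $L_0$ and of the tuples chosen earlier, and $\dim L_\alpha\leqslant|\alpha|+\aleph_0<\mathfrak c$. By Lemma 2.1, choose a tuple in $R_\alpha$ independent modulo $L_\alpha$, and give $\varphi$ the values $a_\alpha$ on it. At the end, extend $\varphi$ linearly to $X$. Then (2) holds.

The unit ball is not thin, so a Bernstein functional is unbounded on it. Its kernel is therefore dense. ∎

From now on, $\varphi$ is a Bernstein functional and $E=\ker\varphi$. By (2), *an analytic subset of $X$ which is disjoint from $E$, or contained in $E$, is thin.*

REMARK 2.3. The method of this section goes back to F. Bernstein and W. Sierpiński. R. Pol [13] and J. van Mill [12] used it to construct topologically rigid pre-Hilbert spaces. The idea of forcing a map to take its value at $x$ in $\mathbb Rx+F$, with $F$ countable-dimensional, comes from this line of work. In our problem the map is not known to be continuous, and the exceptional thin sets cannot be discarded. Indeed, the complement of a Euclidean open ball fails to be a Chebyshev set because of a single point.

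**3. Rays of nearest and farthest points.** In the rest of the paper the norm of $X$ is locally uniformly convex. We use this hypothesis in the following form.

LEMMA 3.1. *Let $a\ne0$ and $\beta>0$. If $\limsup\|b_k\|\leqslant\beta$ and $\liminf\|a+b_k\|\geqslant\|a\|+\beta$, then $b_k\to\beta a/\|a\|$.*

*Proof.* Choose $x_k^*\in X^*$ of norm one with $x_k^*(a+b_k)=\|a+b_k\|$. Then $x_k^*(a)\to\|a\|$, $x_k^*(b_k)\to\beta$ and $\|b_k\|\to\beta$. So the norm of $a/\|a\|+b_k/\|b_k\|$ tends to $2$, and $b_k/\|b_k\|\to a/\|a\|$. ∎

A sign $\sigma$ will let us treat nearest points ($\sigma=1$) and farthest points ($\sigma=-1$) together. Let $Y$ be a nonvoid closed subset of $X$, bounded if $\sigma=-1$. Put

$$r(x)=\inf_{y\in Y}\|x-y\|\ \text{ if }\sigma=1,\qquad r(x)=\sup_{y\in Y}\|x-y\|\ \text{ if }\sigma=-1,$$

and $P(x)=\{y\in Y:\|x-y\|=r(x)\}$. The function $r$ is 1-Lipschitz, the graph of $P$ is closed, and

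$$\sigma r(x)\leqslant\sigma\|x-y\|\quad\text{for all }x\in X,\ y\in Y. \tag{3}$$

Given $x$ with $r(x)>0$ and $y\in P(x)$, we write

$$u=(x-y)/r(x),\qquad x[t]=x+\sigma tu.$$

For $|t|<r(x)$ we have

$$x[t]-y=(r(x)+\sigma t)u,\qquad \sigma\|x[t]-y\|=\sigma r(x)+t. \tag{4}$$

The next three lemmas are variants of classical arguments from the theory of suns (see L. P. Vlasov [16]).

LEMMA 3.2. *Let $y\in P(x)$ and $0<t<r(x)$. Then $P(x[-t])=\{y\}$, and every sequence $(y_k)$ in $Y$ with $\|x[-t]-y_k\|\to r(x[-t])$ converges to $y$.*

*Proof.* We have $\sigma r(x[-t])\geqslant\sigma r(x)-t$, so $y\in P(x[-t])$ by (3) and (4). If $\sigma=1$, apply Lemma 3.1 with $a=tu$, $b_k=x[-t]-y_k$ and $\beta=r(x)-t$. If $\sigma=-1$, apply it with $a=tu$, $b_k=x-y_k$ and $\beta=r(x)$. In both cases $y_k\to y$, which also gives the uniqueness. ∎

LEMMA 3.3. *Let $y\in P(x)$ and $0<\delta<r(x)$. Suppose there are points $z_k$ such that*

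$$\limsup\|z_k-x\|\leqslant\delta,\qquad\liminf\sigma r(z_k)\geqslant\sigma r(x)+\delta.$$

*Then $y\in P(x[\delta])$.*

*Proof.* We show that $z_k\to x[\delta]$. If $\sigma=1$, this follows from Lemma 3.1 with $a=x-y$ and $b_k=z_k-x$. If $\sigma=-1$, take $x^*$ with $\|x^*\|=x^*(u)=1$. Then

$$\|u+(x-z_k)\|\geqslant1+r(x)-x^*(z_k-y)\geqslant1+r(x)-r(z_k),$$

and Lemma 3.1 gives $x-z_k\to\delta u$.

Consequently $\sigma r(x[\delta])\geqslant\sigma r(x)+\delta$, and the conclusion follows from (3) and (4). ∎

LEMMA 3.4. *Let $V$ be a finite-dimensional subspace, $x\in V$, $0<\delta<r(x)$ and $K=\{z\in V:\|z-x\|\leqslant\delta\}$. Suppose that, for every $z\in K$, the set $P(z)$ consists of one point $\pi(z)$, and $\pi(z)\in V$. Then $\pi(x)\in P(x[\delta])$.*

*Proof.* The map $\pi:K\to V$ is bounded and has closed graph, so it is continuous. Fix $0<\varepsilon<1$ and let $z$ maximize the function $h(z)=\sigma r(z)-(1-\varepsilon)\|z-x\|$ on $K$.

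Suppose that $\|z-x\|<\delta$. Put $v=(z-\pi(z))/r(z)$. For small $t>0$, the point $z[t]=z+\sigma tv$ lies in $K$, and $w_t=z-\pi(z[t])$ tends to $r(z)v$ as $t\to0$. By (3),

$$\sigma r(z[t])-\sigma r(z)\geqslant\sigma\big(\|w_t+\sigma tv\|-\|w_t\|\big)\geqslant t\,x_t^*(v).$$

Here $x_t^*$ is a functional of norm one which norms $w_t$ if $\sigma=1$, and $w_t-tv$ if $\sigma=-1$. Both vectors tend to $r(z)v$, so $x_t^*(v)\to1$. Hence $h(z[t])>h(z)$ for small $t$, a contradiction.

Thus $\|z-x\|=\delta$, and $h(z)\geqslant h(x)$ gives $\sigma r(z)\geqslant\sigma r(x)+(1-\varepsilon)\delta$. Let $\varepsilon\to0$ and apply Lemma 3.3. ∎

**4. Continuity of nearest and farthest points.** We can now state the main result.

THEOREM 4.1. *Let $E$ be the kernel of a Bernstein functional on an infinite-dimensional separable locally uniformly convex Banach space $X$. Let $M$ be a nonvoid subset of $E$ and $U$ a relatively open subset of $E$. Suppose that every $x\in U$ has exactly one nearest point $\pi(x)$ in $M$ (case $\sigma=1$), or that $M$ is bounded and every $x\in U$ has exactly one farthest point $\pi(x)$ in $M$ (case $\sigma=-1$). Then, for every $x\in U$:*

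a) *each sequence $(y_k)$ in $M$ with $\|x-y_k\|\to\|x-\pi(x)\|$ converges to $\pi(x)$; in particular, $\pi$ is continuous at $x$;*

b) *$\pi(x+\sigma s(x-\pi(x)))=\pi(x)$ for all sufficiently small $s>0$.*

The proof needs three lemmas. Let $Y$ be the closure of $M$ in $X$, and keep the notation of Section 3. Fix an open ball $B$ of $X$ such that

$$B\cap E\subset U,\qquad\operatorname{diam}B<\inf_B r. \tag{5}$$

The second condition ensures that the restrictions on $t$ and $\delta$ in Section 3 hold for all displacements within $\overline B$.

We begin with two observations. The first is

$$x\in B,\quad y\in P(x),\quad t>0,\quad x[-t]\in B\cap E\quad\Longrightarrow\quad y\in M\subset E. \tag{6}$$

Indeed, $P(x[-t])=\{y\}$ by Lemma 3.2, and this set meets $M$ by hypothesis. If $x\in B\cap E$ and $y\in P(x)\cap E$, then (6) applies for small $t$ and gives $y\in M$. Hence

$$P(x)\cap E\ \text{ consists of exactly one point for every }x\in B\cap E. \tag{7}$$

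The first lemma transfers existence and uniqueness from $E$ to $X$, outside a thin set.

LEMMA 4.2. *There are countable-dimensional subspaces $F\subset E$ and $G\supset F$ of $X$ such that, for every $x\in B\setminus G$, the set $P(x)$ consists of one point $\pi(x)$, and $\pi(x)\in\mathbb Rx+F$. Moreover, if*

$$A_n=\{x\in B:P(x)\cap(\mathbb Rx+F_n)\ne\emptyset\},$$

*then $A_n\cup(F_n\cap B)$ is closed in $B$ and $\pi$ is continuous on $A_n\setminus G$.*

*Proof.* For $m\geqslant2$, let $R_m$ be the set of pairs $(x,y)$ such that $x\in B$, $y\in P(x)$ and

$$x'=\Big(1-\frac\sigma m\Big)x+\frac\sigma m\,y=x[-r(x)/m]$$

belongs to $B$. These Borel sets increase with $m$, and their union is the graph of $P$ over $B$.

If $R_m$ were not thin, by (2) it would contain a pair with $\varphi(x)=-\sigma$ and $\varphi(y)=m-\sigma$. Then $x'\in E$ and $y\notin E$, contrary to (6). So all the $R_m$ are thin, and there is a countable-dimensional subspace $L$ such that

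$$P(x)\subset\mathbb Rx+L\quad\text{for }x\in B\setminus L.$$

We next replace $L$ by $L\cap E$. For $m\geqslant2$ and $\theta=\pm1$, let $S_{m,\theta}$ be the set of $x\in B$ for which there are $\lambda\in[-m,m]$ and $f\in L_m$ with

$$\theta\varphi(f)\geqslant1/m,\qquad(x,\lambda x+f)\in R_m.$$

Since $\varphi$ is continuous on the finite-dimensional space $L_m$, this set is analytic. Suppose it is not thin, and put $\eta=1/(4m^2)$. By (2) there is $x\in S_{m,\theta}$ with $\sigma\theta\varphi(x)=-\eta$. For a corresponding $y=\lambda x+f$ we obtain

$$\theta\varphi(y)\geqslant\frac1m-m\eta=3m\eta,\qquad\sigma\theta\varphi(x')\geqslant-2\eta+3\eta>0.$$

Thus $\varphi$ vanishes at a point strictly between $x$ and $x'$, whereas $\varphi(y)\ne0$. This contradicts (6).

Put $F=L\cap E$, and let $G$ be a countable-dimensional subspace containing $L$ and all the sets $S_{m,\theta}$. Then

$$P(x)\subset\mathbb Rx+F\quad\text{for }x\in B\setminus G. \tag{8}$$

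Now let $x_k\in A_n$ and $x_k\to x\in B\setminus F_n$, and take $y_k=\lambda_kx_k+f_k\in P(x_k)$ with $f_k\in F_n$. The sequence $(y_k)$ is bounded, and $|\lambda_k|\operatorname{dist}(x_k,F_n)\leqslant\|y_k\|$. Hence $(\lambda_k)$ and $(f_k)$ are bounded. Every subsequence of $(y_k)$ therefore has a further subsequence converging to a point of $P(x)\cap(\mathbb Rx+F_n)$. This proves the closedness assertion. It also proves the continuity assertion, once $P$ is known to be single-valued on $B\setminus G$.

By (8), the set of $x\in B\setminus G$ with $P(x)=\emptyset$ is $(B\setminus G)\setminus\bigcup_nA_n$, which is a Borel set. The set of $x\in B\setminus G$ for which $P(x)$ has at least two points is analytic. Neither set meets $E$: for $x\in(B\cap E)\setminus G$, relation (8) gives $P(x)\subset E$, and (7) applies. Both sets are therefore thin. We enlarge $G$ so as to contain them. ∎

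For $x\in B\setminus G$, form $x[t]$ with $y=\pi(x)$. By Lemma 3.2 and the closedness of the graph of $P$, the set

$$\{t\geqslant0:x[t]\in\overline B,\ \pi(x)\in P(x[t])\}$$

is a compact interval $[0,\tau(x)]$. Put $e(x)=x[\tau(x)]$. This is the point where the ray through $x$ either leaves $\overline B$ or stops having $\pi(x)$ as a solution.

Since $e(x)\in\mathbb Rx+F$ and $x\notin G$, we have either $e(x)\in F$ or $e(x)\notin G$. Define

$$T=\{x\in B\setminus G:e(x)\in F\cap B\},\qquad\Sigma=\{x\in B\setminus G:\tau(x)=0\}.$$

Then

$$x\in B\setminus(G\cup T),\quad e(x)\in B\quad\Longrightarrow\quad e(x)\in\Sigma,\quad\pi(e(x))=\pi(x). \tag{9}$$

LEMMA 4.3. *The set $T$ is meagre.*

*Proof.* Choose increasing compact sets $K_n\subset F_n\cap B$ with union $F\cap B$. Let $T_n$ be the set of $x\in A_n\setminus G$ for which the half-line $\{x[t]:t\geqslant0\}$ contains a point $c\in K_n$ with $\pi(x)\in P(c)$. Then $T\subset\bigcup_nT_n$.

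The point $c=c(x)$ is unique, because a line through $x\notin F$ meets $F$ at most once. By Lemma 4.2, the compactness of $K_n$ and the closedness of the graph of $P$, the set $T_n$ is closed in $B\setminus G$ and $c$ is continuous on $T_n$.

Suppose that $T_n$ is dense in an open ball $B'\subset B$. Then $B'\setminus G\subset T_n$. The Borel set $B'\setminus G$ is not thin, so it contains a point $x_0\in E$. As $E$ is not countable-dimensional, there is a subspace $W\subset E$ with

$$\dim W=\dim F_n+2,\qquad W\cap(G+\mathbb Rx_0)=\{0\}.$$

The set $\Omega=(x_0+W)\cap B'$ misses $G$, so it is contained in $T_n\cap E$. Consider the continuous map

$$\Omega\ni x\longmapsto(c(x),r(x))\in F_n\times\mathbb R.$$

For $x\in\Omega$ we have $\pi(x)\in\mathbb Rx+F\subset E$ and $c(x)\in B\cap E$. By (7), $\pi(x)$ is the only point of $P(c(x))\cap E$, so it is determined by $c(x)$. By (4),

$$x=\pi(x)+r(x)\,\frac{c(x)-\pi(x)}{\|c(x)-\pi(x)\|}.$$

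The map is therefore injective, contrary to Theorem 1.3. Hence each $T_n$ is nowhere dense. ∎

LEMMA 4.4. *The set $\Sigma$ is void.*

*Proof.* We first show that

$$x_0\in\Sigma,\quad x_k\in B\setminus G,\quad x_k\to x_0\quad\Longrightarrow\quad e(x_k)\to x_0. \tag{10}$$

Otherwise, $\tau(x_k)\geqslant\delta$ along a subsequence, where we may take $0<\delta<\operatorname{dist}(x_0,X\setminus B)$. The points $z_k=x_k[\delta]$ satisfy $\|z_k-x_k\|=\delta$ and $\sigma r(z_k)=\sigma r(x_k)+\delta$. Lemma 3.3 gives $\tau(x_0)\geqslant\delta$, which is false.

Suppose that $\Sigma\ne\emptyset$, and let $Z$ be its closure in $B$. The Baire space $Z$ is covered by the relatively closed sets $Z\cap G_m$ and $Z\cap(A_n\cup F_n)$. The former are nowhere dense in $Z$, since they miss $\Sigma$. So there are an index $n$, an open set $O\subset B$ and a point $x_0\in\Sigma\cap O$ such that

$$\Sigma\cap O\subset A_n.$$

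By (10), there is an open ball $B'\subset O$ centred at $x_0$ such that $e(x)\in O$ for all $x\in B'\setminus G$.

Let $x\in B'\setminus(G\cup T)$. By (9), $e(x)\in\Sigma\cap O$ and

$$\pi(x)=\pi(e(x))\in\mathbb Re(x)+F_n.$$

The point $x$ lies on the line through the distinct points $e(x)$ and $\pi(x)$, so it belongs to $\mathbb Re(x)+F_n$ too. Since $x\notin F_n$, this subspace equals $\mathbb Rx+F_n$. Thus $x\in A_n$. By Lemma 4.3 such points are dense in $B'$, and Lemma 4.2 now gives

$$B'\setminus G\subset A_n.$$

Put $V=\mathbb Rx_0+F_n$. As $x_0\notin G$, we have $V\cap G=F_n$. A sufficiently small closed ball $K$ of $V$ centred at $x_0$ is therefore contained in $B'\setminus G$. On $K$ the map $P$ is single-valued with values in $V$. Lemma 3.4 gives $\tau(x_0)>0$, contradicting $x_0\in\Sigma$. ∎

*Proof of Theorem 4.1.* Let $x\in U$. If $r(x)=0$, both assertions are trivial. Otherwise, choose a ball $B$ centred at $x$ and satisfying (5), and let $\delta$ be half its radius.

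By Lemma 4.3, there are points $x_k\in B\setminus(G\cup T)$ tending to $x$. By (9) and Lemma 4.4, each $e(x_k)$ lies on the boundary of $B$. Hence $\tau(x_k)\geqslant\delta$ for large $k$. Lemma 3.3, with $y=\pi(x)$ and $z_k=x_k[\delta]$, gives

$$\pi(x)\in P(x[\delta]).$$

Apply Lemma 3.2 at the point $x[\delta]$. It gives $P(x[t])=\{\pi(x)\}$ for $0\leqslant t<\delta$, which proves b). For $t=0$ it also gives the convergence asserted in a). Finally, if $w_k\to x$ in $U$, then $\|x-\pi(w_k)\|\to r(x)$, so $\pi(w_k)\to\pi(x)$. ∎

REMARK 4.5. The closest earlier results to Lemma 4.4 are those of I. G. Tsar'kov. He studied Chebyshev sets with piecewise continuous metric projection [14], and proved that piecewise approximatively compact Chebyshev sets in locally uniformly convex Banach spaces are suns [15]. These results do not apply here, since $E$ is incomplete and $Y$ is not assumed to have existence or uniqueness at the points of $G\setminus E$.

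**5. Chebyshev sets and uniquely remotal sets.** Taking $U=E$ in Theorem 4.1, we obtain the answer to both classical problems in $E$.

THEOREM 5.1. *Let $X$ be an infinite-dimensional separable locally uniformly convex Banach space, and let $E$ be the kernel of a Bernstein functional on $X$. In the normed space $E$:*

a) *every Chebyshev set is a sun and has continuous metric projection;*

b) *every Chebyshev set is convex if and only if $E$ is smooth;*

c) *every uniquely remotal set is a singleton.*

*Proof.* a) Continuity is Theorem 4.1, a). Let $x\in E\setminus M$ and $y=\pi(x)$. The set of $s\geqslant0$ with $\pi(x+s(x-y))=y$ is a closed interval containing $0$. By Theorem 4.1, b), it has no largest element, so it is $[0,\infty[$.

b) The passage from suns to convexity is classical. Let $E$ be smooth, and let $M$, $x$, $y$ be as above. Put $u=(x-y)/\|x-y\|$ and let $x^*\in E^*$ be the derivative of the norm at $u$. For $y'\in M$, part a) gives $\|u+s(y-y')\|\geqslant1$ for all $s>0$. Hence $x^*(y-y')\geqslant0$, and so

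$$\|x^*\|=1,\qquad x^*(x-y)=\|x-y\|,\qquad x^*(y)=\sup_M x^*. \tag{11}$$

Thus every point outside $M$ is strictly separated from $M$ by a closed hyperplane, and $M$ is convex.

If $E$ is not smooth, we use the standard example (see [1], Remark 1.1). Take a unit vector $u$ and distinct functionals $x_1^*,x_2^*$ of norm one with $x_i^*(u)=1$. They are linearly independent, so

$$M=\{x\in E:\max(x_1^*(x),x_2^*(x))\geqslant0\}$$

is not convex. For $x\notin M$, the distance to $M$ is $d=-\max_ix_i^*(x)$. By strict convexity, the only nearest point is $x+du$.

c) Suppose that a uniquely remotal set $M$ has at least two points. Then $r>0$ everywhere. Let $y$ be the farthest point from some $x\in E$. The set of $s\in[0,1]$ for which $y$ is farthest from $x-s(x-y)$ is closed and contains $0$. It does not contain $1$, since $r(y)>0$. Its largest element contradicts Theorem 4.1, b). ∎

Taking $X=\ell^2$ and $L_0=c_{00}$ in Theorem 2.2, we obtain the pre-Hilbert space announced in the Introduction.

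Relations (11) are the characterization of best approximation obtained for $p$-convex sets in [5], Corollary 2.5. When $E$ is smooth, they hold for all its Chebyshev subsets. Also, by a), the complement of a proper Chebyshev subset of $E$ contains a half-line. So no cavern or $p$-cavern in $E$ is a Chebyshev set.

The local form of Theorem 4.1 extends to $E$ the inequality proved by H. Federer [7] for sets of positive reach in $\mathbb R^n$. For $\rho=\infty$ it reduces to (1).

COROLLARY 5.2. *Let $E$ be the kernel of a Bernstein functional on $\ell^2$, let $M\subset E$ be nonvoid and let $0<\rho\leqslant\infty$. Suppose that every $x\in E$ with $\operatorname{dist}(x,M)<\rho$ has exactly one nearest point in $M$. Then, for every such $x$ and its nearest point $y$,*

$$(x-y\mid y'-y)\leqslant\frac{\|x-y\|}{2\rho}\,\|y'-y\|^2\quad\text{for all }y'\in M.$$

*Proof.* We may suppose $x\ne y$. Put $u=(x-y)/\|x-y\|$. The set of $s\in[\,\|x-y\|,\rho[$ with $\pi(y+su)=y$ is a relatively closed interval containing $\|x-y\|$. By Theorem 4.1, b), it has no largest element. Hence, for all $s$ in $[\,\|x-y\|,\rho[$, we have $\|y+su-y'\|^2\geqslant s^2$, i.e., $2s(u\mid y'-y)\leqslant\|y'-y\|^2$. Let $s\to\rho$. ∎

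In an incomplete space a closed convex set need not be a Chebyshev set. We can say exactly which subsets of $E$ are. For a nonvoid closed convex set $Y\subset\ell^2$, let $\pi_Y$ denote the metric projection onto $Y$.

THEOREM 5.3. *Let $E$ be the kernel of a Bernstein functional on $\ell^2$. A set $M$ is a Chebyshev set in $E$ if and only if $M=Y\cap E$, where $Y$ is a nonvoid closed convex subset of $\ell^2$ for which there is a countable-dimensional subspace $N\subset E$ with*

$$\pi_Y(x)\in\mathbb Rx+N\quad\text{for all }x\in\ell^2. \tag{12}$$

*Proof. Sufficiency.* For $x\in E$, condition (12) gives $\pi_Y(x)\in M$. This point is strictly closer to $x$ than any other point of $Y$, hence of $M$.

*Necessity.* Let $Y$ be the closure of $M$. It is convex by Theorem 5.1. Since $M$ is a Chebyshev set, $M=Y\cap E$ and $\pi_Y(E)\subset E$. Cover $\ell^2\setminus Y$ by countably many balls satisfying (5) and apply Lemma 4.2 to each. We obtain countable-dimensional subspaces $F\subset G\cap E$ and $G$ such that $\pi_Y(x)\in\mathbb Rx+F$ for all $x\notin G$.

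The set $\pi_Y(G\cap E)$ is $\sigma$-compact and contained in $E$, so it is thin. Let $N$ be the span of this set and of $G\cap E$. It remains to check (12) for $x\in G\setminus E$.

Put $y=\pi_Y(x)$. If $y\notin G$, then $z=(x+y)/2\notin G$, so $y=\pi_Y(z)=\lambda z+f$ with $f\in F$. Reducing modulo $G$ gives $\lambda=2$. Then $x=-f\in E$, a contradiction. Therefore $y\in G$, and

$$y-\frac{\varphi(y)}{\varphi(x)}\,x\in G\cap E\subset N.\qquad∎$$

The next example shows that the choice of the hyperplane is essential.

EXAMPLE 5.4. Let $A$ be a nonconvex Chebyshev set in $\ell^2$, given by Theorem 1.1, c), and let $E_0$ be any dense hyperplane of $\ell^2$. Then $\ell^2\oplus E_0$ is a dense hyperplane of the Hilbert space $\ell^2\oplus\ell^2$, and $A\times E_0$ is a nonconvex Chebyshev set in it.

REMARK 5.5. The notion of a Bernstein functional is unchanged by equivalent renorming. So a single hyperplane $E$ of $X$ satisfies Theorems 4.1 and 5.1 for all equivalent locally uniformly convex norms at once. Every separable Banach space has an equivalent norm which is both smooth and locally uniformly convex ([6], Chapter II). Hence every infinite-dimensional separable Banach space is isomorphic to the completion of a normed space with properties (i)–(iii).

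REMARK 5.6. The hyperplane $E$ is not a Borel set, since it is not thin while all its analytic subsets are. We do not know whether an infinite-dimensional Borel subspace of $\ell^2$, or a nonseparable pre-Hilbert space, can have only convex Chebyshev sets.
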